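\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\inj}[1]{\|#1\|_{\times}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\NPS}{\textup{NPS}}
\newcommand{\cc}[1]{\mathsf{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{Stabilizer States Are Universal for the\\ Nearest Product State Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric measure of entanglement of a state is determined by its largest overlap with a product state. Grier, Pashayan and Schaeffer showed that, for a stabilizer input, this maximization is $\cc{NP}$-complete when it is restricted to stabilizer product states. We determine the complexity of the unrestricted problem. Our main result is a universality theorem. Given a Clifford+Toffoli circuit preparing a multipartite state $\chi$, and a precision parameter $p$ in unary, one can construct in polynomial time a stabilizer state whose geometric measure is that of $\chi$ plus a known number, up to error $2^{-p}$. The new state has the parties of $\chi$ and polynomially many additional single-qubit parties.

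For $n$-qubit stabilizer states with one qubit per party, we show that estimating the geometric measure to additive error $n^{1-\epsilon}$ is $\#\cc{P}$-hard, and that estimating it within some constant factor is $\cc{C_=P}$-hard. At exponential precision, with any number of single-qubit parties allowed, the problem is $\cc{NP^{PP}}$-complete with at most one larger party, $\cc{PSPACE}$-complete with two, and $\cc{NEXP}$-complete with three or more.
\end{abstract}

\section{Introduction}

A stabilizer state on $n$ qubits is specified by $O(n^2)$ bits, and many questions about it reduce to linear algebra over $\F_2$ \cite{AG}. Its entanglement across a bipartition, for example, is the rank of a binary matrix \cite{HEB}. It is natural to hope that its multipartite entanglement is also a combinatorial quantity. For the geometric measure, the known results point in this direction. The measure is bounded in terms of cuts and vertex covers \cite{MMV,HM}, it is given by matroid intersection for CSS states \cite{DZ}, and its restriction to stabilizer product states is a rank minimization problem in $\cc{NP}$ \cite{GPS}.

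This work shows that the hope fails. The geometric measure of any state with a small Clifford+Toffoli circuit can be read from that of a polynomially larger stabilizer state. The non-stabilizer resources needed for this are supplied by the nearest product state itself.

\subsection{Problem Statement and Summary of Results}

Let $v$ be a vector, not necessarily normalized, on qubits that are partitioned into \emph{parties}. Its \emph{injective norm} and its \emph{geometric measure of entanglement} \cite{WG} are
\[
 \inj{v}:=\max_{\phi}|\langle\phi|v\rangle|,\qquad E_g(v):=-\log_2\inj{v}^2,
\]
where $\phi$ ranges over tensor products of unit vectors, one for each party. A maximizing $\phi$ is a \emph{nearest product state}. We call a party \emph{large} if it holds more than one qubit.

\begin{definition}[Nearest Product State (NPS)]
For $r\ge0$, the problem $\NPS(r)$ is as follows. We are given generators for a stabilizer state $\psi$, a partition of its qubits with at most $r$ large parties, and rationals $a>b$ in binary. Decide whether $\inj{\psi}^2\ge a$ or $\inj{\psi}^2\le b$, promised that one of these holds.
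\end{definition}

We compare stabilizer states with the following much larger class.

\begin{definition}
A \emph{succinct vector} on $q\ge 0$ qubits is a vector $\chi=\sum_{x,y}C(x,y)\ket{y}$, specified by a Boolean circuit computing a function $C:\F_2^{l}\times\F_2^q\to\{0,\pm1,\pm i\}$.
\end{definition}

By summing over paths, the output of a Clifford+Toffoli circuit is succinct up to a known power of $\sqrt2$, even if some qubits are postselected (compare \cite{Dawson}). Our main result is the following.

\begin{theorem}[Universality]\label{thm:univ}
There is a deterministic polynomial-time algorithm that takes a nonzero succinct vector $\chi$ on $q$ qubits and an integer $p\ge1$ in unary, and outputs a stabilizer state $\psi$ on $q+s$ qubits and a positive rational $\kappa$ with the following properties. Partition the first $q$ qubits arbitrarily, and make each of the other $s$ qubits a party of its own. Then
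\[
 \bigl|E_g(\psi)-E_g(\chi)-\log_2\kappa\bigr|\le 2^{-p}.
\]
Moreover, if $\phi$ is the factor on the first $q$ qubits of a nearest product state to $\psi$, then for some Pauli $P$, one of $P\phi$ and $P\bar\phi$ has overlap at least $(1-2^{-p})\inj{\chi}$ with $\chi$ in absolute value.
\end{theorem}

One consequence is that no finite list of single-qubit states is enough to build nearest product states.

\begin{corollary}\label{cor:dense}
Let $S$ be a set of single-qubit states that is closed under Paulis and complex conjugation and is not dense in the Bloch sphere. Then some stabilizer state, with one qubit per party, has no nearest product state whose factors all lie in $S$.
\end{corollary}

The construction also determines the complexity of the geometric measure. We begin with approximation in the standard setting of one qubit per party.

\begin{theorem}\label{thm:approx}
Consider $n$-qubit stabilizer states $\psi$ with one qubit per party.
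\begin{enumerate}
\item[(a)] With a $\#\cc{P}$ oracle, $E_g(\psi)$ can be estimated to additive error $\delta$ in time $\mathrm{poly}(n,1/\delta)$.
\item[(b)] For every fixed $\epsilon>0$, estimating $E_g(\psi)$ to additive error $n^{1-\epsilon}$ is $\#\cc{P}$-hard under polynomial-time Turing reductions. This holds even for states prepared by geometrically local Clifford circuits of constant depth in two dimensions.
\item[(c)] There is a constant $c>0$ such that estimating $E_g(\psi)$ to additive error $cn$, and hence within a factor $1+c$, is $\cc{C_=P}$-hard. Here no locality is imposed on $\psi$.
\end{enumerate}
\end{theorem}

Since $\cc{PH}\subseteq\cc{BP}\cdot\cc{C_=P}$ \cite{TO}, part (c) shows that no quantity computable in the polynomial hierarchy approximates $E_g$ within a factor $1+c$, unless the hierarchy collapses. Every stabilizer state can be efficiently converted into a graph state by local Cliffords, so the same hardness holds for graph states.

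At exponential precision, the complexity depends on the number of large parties.

\begin{theorem}\label{thm:exact}
$\NPS(r)$ is $\cc{NP^{PP}}$-complete for $r\le1$, $\cc{PSPACE}$-complete for $r=2$, and $\cc{NEXP}$-complete for $r\ge3$.
\end{theorem}

Because $\cc{NP}\ne\cc{NEXP}$, the problem $\NPS(3)$ is unconditionally outside $\cc{NP}$. Its restriction to stabilizer product states is in $\cc{NP}$ for every partition, with the product state as the witness. Table~\ref{tbl} summarizes the results.

\begin{table}[ht]
\centering
\caption{Complexity of the nearest product state problem for a stabilizer input. The number of single-qubit parties is unrestricted in every row.}\label{tbl}
\setlength{\extrarowheight}{3pt}
\begin{tabular}{|l|c|l|l|l|}
\hline
\textbf{Product states}&\textbf{Large parties}&\textbf{Error in $E_g$}&\textbf{Complexity}&\textbf{Reference}\\ \hline
stabilizer only&0&exact&$\cc{NP}$-complete&\cite{GPS}\\ \hline
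all&0&$cn$&$\cc{C_=P}$-hard&Theorem~\ref{thm:approx}\\ \hline
all&0&$1/\mathrm{poly}$ to $n^{1-\epsilon}$&$\#\cc{P}$-equivalent&Theorem~\ref{thm:approx}\\ \hline
all&0 or 1&$2^{-\mathrm{poly}}$&$\cc{NP^{PP}}$-complete&Theorem~\ref{thm:exact}\\ \hline
all&2&$2^{-\mathrm{poly}}$&$\cc{PSPACE}$-complete&Theorem~\ref{thm:exact}\\ \hline
all&3 or more&$2^{-\mathrm{poly}}$&$\cc{NEXP}$-complete&Theorem~\ref{thm:exact}\\ \hline
\end{tabular}
\end{table}

All of our reductions are deterministic. Their constants are very large, and $c$ is correspondingly small. They use a growing number of single-qubit parties, so they leave open the case in which the total number of parties is bounded.

\subsection{Motivation and Relation to Other Work}

\emph{Entanglement of stabilizer states:}
For stabilizer states with one qubit per party, $E_g$ coincides with the relative entropy of entanglement and with the logarithmic global robustness \cite{HMMOV}. Theorem~\ref{thm:approx} therefore applies to all three measures. They can be evaluated when the known combinatorial upper and lower bounds agree \cite{MMV,HM}, and Dartois and Z\'emor \cite{DZ} gave a polynomial-time algorithm for the basis states of CSS codes. Chen \cite{Chen} computed $E_g$ numerically for all graph states on at most eight qubits. He found non-integer values, all attained by products of Pauli eigenstates and $T$-type magic states. Corollary~\ref{cor:dense} shows that this pattern does not persist.

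\emph{Nearest stabilizer product states:}
Our starting point is the work of Grier, Pashayan and Schaeffer \cite{GPS}. They classify the problems obtained by allowing only a fixed set of single-qubit stabilizer states, and they propose the largest such set as a discrete stand-in for $E_g$. All of their problems lie in $\cc{NP}$. Our results show that this is a feature of the discretization and not of stabilizer inputs.

\emph{Optimization over product states in general:}
The injective norm of an explicitly listed tensor is $\cc{NP}$-hard to compute \cite{HL}, and related hardness holds for finding a closest product of qubit states \cite{Bakshi}. For states given by circuits, such problems are closely tied to unentangled quantum proofs \cite{HaMo}. The three classes in Theorem~\ref{thm:exact} are those that characterize $\cc{QCMA}$, $\cc{QMA}$ and $\cc{QMA}(2)$ with exponentially small gap \cite{MN,FL,Per}. Thus the classification is the expected one for general succinct vectors. What is new is that it survives the restriction to stabilizer states.

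\emph{Techniques:}
We regard the maximization as an adversary who feeds a product state into a stabilizer circuit and wants a large output. The proof has two parts. In Section~\ref{sec:fixed}, we force the adversary to supply any fixed real vector of our choice, up to a Pauli operator of the adversary's choice. This starts from the five-qubit code, and it uses the quadratic error suppression that Bravyi and Kitaev \cite{BK} exploited to distill magic states.

In Section~\ref{sec:univ}, we assemble these vectors into a computation that the adversary's Paulis cannot disturb, however many there are. This part borrows several ideas. We encode multiplication in a large field by algebraic-geometry codes, following Chudnovsky and Chudnovsky \cite{CC}; such codes also underlie constant-overhead magic state distillation and good codes with transversal non-Clifford gates \cite{WHY,GG,Ng}. Detecting shifts by multiplying with a random value comes from circuits that resist additive attacks \cite{GIPST}, and our analysis of an undetected shift resembles Berlekamp--Welch decoding \cite{BW}. Hiding a value as an inner product comes from leakage-resilient storage \cite{DDV}.

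\section{Technical Background}

\emph{Notation:}
A vector on $q$ qubits is a function $\F_2^q\to\mathbb{C}$, and an unmarked norm is Euclidean. We identify any $\F_2$-vector space with a register of qubits by fixing a basis. For a function $\Phi$ with values in $\F_2$, we write $(-1)^\Phi$ for $\sum_z(-1)^{\Phi(z)}\ket z$. For every partition, $\|v\|_\infty\le\inj v\le\|v\|_1$, and $\inj{\cdot}$ is invariant under Paulis and complex conjugation. The absolutely convex hull $\aconv S$ consists of the sums $\sum_j c_jv_j$ with $v_j\in S$, $c_j\in\mathbb C$ and $\sum_j|c_j|\le1$.

\emph{Stabilizer maps:}
A \emph{stabilizer map} is a matrix that, read as a vector, is a scalar multiple of a stabilizer state. Examples are Clifford unitaries, encoders of stabilizer codes, and all maps
\[
 \sum_{z}(-1)^{g(z)}\ket{Lz}\bra{L'z}
\]
with $L,L'$ linear and $g$ quadratic over $\F_2$. The last family includes entrywise multiplication of vectors and contraction of two indices. We store a stabilizer map, up to global phase, as a tableau together with its squared Frobenius norm, which will always be rational. Tensor products and compositions of stabilizer maps are stabilizer maps, and they can be computed in polynomial time \cite{AG}.

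\emph{Gadgets:}
A \emph{gadget} of \emph{size} $s$ is a stabilizer map $\Gamma$ with $s$ input qubits. Its \emph{range} is the set of vectors $\Gamma(\phi_1\otimes\dots\otimes\phi_s)$ with each $\phi_j\in\mathbb C^2$ a unit vector. Its \emph{body} $K(\Gamma)$ is the absolutely convex hull of its range. If we read $\Gamma$ as a vector, partition the outputs in any way, and make each input qubit its own party, then
\begin{equation}\label{eq:body}
 \inj{\Gamma}=\max_{v\in K(\Gamma)}\inj v.
\end{equation}
Gadgets compose by multilinearity. If $K(\Gamma_j)=\aconv S_j$ and $M$ is a stabilizer map, then
\begin{equation}\label{eq:compose}
 K\bigl(M(\Gamma_1\otimes\dots\otimes\Gamma_N)\bigr)=\aconv\{M(v_1\otimes\dots\otimes v_N):v_j\in S_j\}.
\end{equation}

\emph{Pauli hulls:}
The \emph{Pauli translates} of $v$ are the vectors $X^aZ^bv$. The \emph{Pauli hull} $[v]$ is their absolutely convex hull. Each matrix $\ket x\bra y$ is an average of signed Paulis, so
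\begin{equation}\label{eq:absorb}
 \|u\|_1\le\|v\|_\infty\quad\Longrightarrow\quad u\in[v].
\end{equation}
Our goal is a gadget whose body is close to $[\chi]$. By \eqref{eq:absorb}, we do not have to eliminate unwanted vectors from the range. It is enough to make them small.

\emph{Counting classes:}
A $\cc{GapP}$ function is a difference of two $\#\cc P$ functions. Such functions are closed under exponential sums and polynomial products \cite{FFK}. A real succinct vector on zero qubits is an integer given as a $\cc{GapP}$ value, and deciding whether it is zero is $\cc{C_=P}$-complete. Completeness of $\NPS(r)$ refers to the promise versions of the classes and to many-one reductions.

\section{Gadgets for Fixed Vectors}\label{sec:fixed}

This section proves the following.

\begin{theorem}\label{thm:fixed}
Fix a nonzero integer vector $\tau$ on $q\ge1$ qubits. For $0<\eta\le1/2$, one can construct in time $\mathrm{poly}(\log(1/\eta))$ a gadget $\Gamma$ of size $O(\log(1/\eta))$ with
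\[
 (1-\eta)[\tau]\subseteq K(\Gamma)\subseteq(1+\eta)[\tau].
\]
The implied constants depend on $\tau$.
\end{theorem}

We first find a gadget whose range has sharp corners at non-stabilizer states. From it we obtain exactly the Pauli hull of one real single-qubit vector, and then of small perturbations of a basis vector. Finally, we accumulate these perturbations.

\subsection{The five-qubit code}

Let $V$ be the standard real encoding isometry of the five-qubit code, so that $A^{\otimes5}V=VA$ for $A\in\{X,Y,Z\}$. The stabilizer group $S$ consists of the identity and the cyclic shifts of
\[
 XZZXI,\qquad YXXYI,\qquad ZYYZI,
\]
all with sign $+1$. Every non-identity element has weight four. Hence restriction to any two qubits is a bijection from $S$ to $\{I,X,Y,Z\}^2$.

Let $\mathcal T$ be the set of unit vectors in $\mathbb C^2$ with Bloch vector $(\pm1,\pm1,\pm1)/\sqrt3$. Up to phase, these are the eight $T$-type magic states of \cite{BK}.

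\begin{lemma}\label{lem:five}
The range of the gadget $\sqrt6\,V^\dagger$ contains $\mathcal T$. Every $a$ in the range satisfies $\|a\|\le1$ and lies within distance $O(1-\|a\|)$ of $\mathcal T$.
\end{lemma}

The norm bound agrees with the value $E_g=2+\log_23$ reported in \cite{Chen} for the corresponding six-qubit state. What we need in addition is that the distance is linear in $1-\|a\|$.

\begin{proof}
Let $a=\sqrt6\,V^\dagger\phi$ for a product state $\phi$, and write $r_i(A)=\bra{\phi_i}A\ket{\phi_i}$. Define
\[
 \Sigma(\phi):=\sum_{g\in S\setminus\{I\}}\ \sum_{ij|kl}\bigl(r_i(g_i)r_j(g_j)-r_k(g_k)r_l(g_l)\bigr)^2,
\]
where the inner sum is over the three ways to split the support of $g$ into two pairs. Expand the squares. By the bijection above, each of the ten pairs of qubits contributes $\sum_{A,B\in\{X,Y,Z\}}r_i(A)^2r_j(B)^2=1$. The cross terms contribute $-6\sum_{g\ne I}\bra\phi g\ket\phi$. Since $VV^\dagger=\frac1{16}\sum_{g\in S} g$, we obtain
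\begin{equation}\label{eq:sos}
 \|a\|^2=\frac38\Bigl(1+\sum_{g\neq I}\bra\phi g\ket\phi\Bigr)=1-\frac{\Sigma(\phi)}{16}.
\end{equation}
In particular, $\|a\|\le1$.

\emph{The zeros of $\Sigma$.}
Suppose $\Sigma(\phi)=0$. If two of the four numbers $r_i(g_i)$ attached to some $g$ are nonzero, then all four are nonzero, they have the same absolute value, and their product is positive. Any two nonzero Bloch coordinates on different qubits are attached to exactly one $g$. So all nonzero coordinates have the same absolute value, and each qubit has the same number $\nu\le3$ of them. The $10\nu^2$ pairs of nonzero coordinates on different qubits fall into groups of six, which forces $\nu=3$. Thus every $\phi_i\in\mathcal T$, and $\bra\phi g\ket\phi=1/9$ for all $g\ne I$.

Let $\sigma_i$ be the sign of $r_i(X)r_i(Y)r_i(Z)$. Multiplying the expectations of the three non-identity elements that act trivially on qubit $j$ gives $\prod_{i\ne j}\sigma_i=1$. This holds for all $j$, so the $\sigma_i$ have a common value $\sigma$. Up to phase, then, $\phi=P\theta^{\otimes5}$ for a Pauli $P$, where $\theta$ has Bloch vector $\sigma(1,1,1)/\sqrt3$.

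The state $\theta^{\otimes5}$ is itself a zero of $\Sigma$. Comparing expectations shows that $P$ commutes with $S$, so $P$ acts on the code as a logical Pauli. Both $S$ and $\theta^{\otimes 5}$ are invariant under the Clifford $X\to Y\to Z\to X$ applied to every qubit. Hence the three Bloch coordinates of the unit vector $\sqrt6\,V^\dagger\theta^{\otimes5}$ are equal. It follows that every zero of $\Sigma$ is mapped into $\mathcal T$. The range is closed under phases, Paulis and complex conjugation, so it contains all of $\mathcal T$.

\emph{Growth of $\Sigma$.}
Up to phases there are finitely many zeros. Outside small neighborhoods of them, $\Sigma$ is bounded below and the distance claim is trivial. Near a zero $\phi^0$, write $|r_i(A)|=e^{u_i(A)}/\sqrt3$. The two products in each term of $\Sigma$ have the same sign, so
\[
 u_i(g_i)+u_j(g_j)-u_k(g_k)-u_l(g_l)=O(\sqrt\Sigma).
\]
Adding the relations for $ij|kl$ and $ik|jl$ gives $u_i(g_i)-u_l(g_l)=O(\sqrt\Sigma)$. Thus all fifteen numbers $u_i(A)$ are within $O(\sqrt\Sigma)$ of each other. Since $\sum_Ae^{2u_i(A)}=3$, they are all $O(\sqrt\Sigma)$. Up to phases we can therefore write $\phi_i=\cos\vartheta_i\,\phi_i^0+\sin\vartheta_i\,\phi_i^\perp$, with $\phi_i^\perp\perp\phi_i^0$ and $\vartheta_i=O(\sqrt\Sigma)$.

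\emph{First-order terms vanish.}
Replacing one factor of $\phi^0$ by its orthogonal state negates twelve of the fifteen expectations. Since $1+\frac39-\frac{12}9=0$, equation \eqref{eq:sos} shows that $V^\dagger$ annihilates the resulting state. Hence $V^\dagger\phi=V^\dagger\phi^0+O(\Sigma)$. Finally, $\Sigma\le32(1-\|a\|)$ by \eqref{eq:sos}.
\end{proof}

\subsection{A real single-qubit vector}

\begin{lemma}\label{lem:seed}
For arbitrarily small rational $\lambda>0$, there is a gadget with body exactly $[\,\ket0+\lambda\ket1\,]$.
\end{lemma}

\begin{proof}
Take two copies of the gadget in Lemma~\ref{lem:five}, with outputs $a$ and $b$, and apply the stabilizer map
\[
 a\otimes b\mapsto v=(v_0,v_1):=\bigl(\langle\bar a|b\rangle,\ \bra{\bar a}Z\ket b\bigr).
\]
Put $\mu=1/\sqrt3$. The range of this gadget contains $(1,\pm\mu)$, by taking $b=\bar a\in\mathcal T$. It is symmetric under exchanging the coordinates, by replacing $b$ with $Zb$. We claim that
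\begin{equation}\label{eq:cone}
 |v_0|\le1\qquad\text{and}\qquad v_1=\pm\mu v_0+O(1-|v_0|).
\end{equation}
Indeed, $|v_0|\le\min(\|a\|,\|b\|)$, so $\bar a$ and $b$ lie within $O(1-|v_0|)$ of two vectors in $\mathcal T$. If $1-|v_0|$ is small, these two vectors are equal up to phase, and \eqref{eq:cone} follows. Otherwise it is trivial. From \eqref{eq:cone} and $|v_1|\le 1$, we also get $|v_0v_1|\le\beta$ for an absolute constant $\beta<1$.

Now multiply the outputs $v^{(1)},\dots,v^{(R)}$ of $R$ such gadgets entrywise, where $R$ is large and even. Call the result $w$, and put $\lambda=\mu^R$. The range contains $(1,\pm\lambda)$ and $(\pm\lambda,1)$. It remains to show that every $w$ lies in the Pauli hull of $(1,\lambda)$.

By symmetry, assume $|w_0|\ge|w_1|$, so that $|w_1|\le\beta^{R/2}$. Let $\epsilon=1-|w_0|$. If $\epsilon\ge\beta^{R/2}$, then $\|w\|_1\le1$ and \eqref{eq:absorb} applies. Otherwise $R\epsilon$ is small and $|v_0^{(j)}|\ge1-\epsilon$ for all $j$. Then \eqref{eq:cone} gives $w_1/w_0=\pm\lambda(1+O(R\epsilon))$, so
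\[
 w=w_0\,(1,\pm\lambda)+O(R\lambda\epsilon)\,(0,1).
\]
Both vectors on the right lie in the hull. The absolute values of their coefficients sum to $1-\epsilon+O(R\lambda)\epsilon$, which is at most $1$ for large $R$.
\end{proof}

\subsection{Small perturbations of a basis vector}

\begin{lemma}\label{lem:perturb}
Let $h$ be an integer vector on $r\ge1$ qubits with $h(0)=0$. For arbitrarily small rational $\epsilon>0$, there is a gadget with body exactly $[\,\ket0+\epsilon h\,]$.
\end{lemma}

\begin{proof}
Choose $m$ with $2^m\ge\|h\|_\infty$, put $k=2r+m$, and write points of $\F_2^k$ as $z=(x,t,u)\in\F_2^r\times\F_2^r\times\F_2^m$. Assign a level $e(z)\in\{0,1,2\}$ to each $z\ne0$ as follows. Points with $x=0$ have level $0$. For each $x\ne0$, exactly $|h(x)|$ points $(x,t,u)$ have level $1$, chosen so that $(-1)^{t\cdot x}$ is the sign of $h(x)$. All other points have level $2$.

\emph{Prescribing magnitudes.}
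Make a list of linear forms on $\F_2^k$. Include each form once, and for each $z'\ne0$ include $2-e(z')$ further copies of each form that vanishes at $z'$. Let $G$ be the matrix with these rows, and put $T=\sum_{z'\ne0}(2-e(z'))$. For $z\ne0$, the Hamming weight of $Gz$ is
\[
 2^{k-1}+2^{k-2}\sum_{z'\ne0,z}(2-e(z'))=2^{k-2}(T+e(z)).
\]
Take one gadget from Lemma~\ref{lem:seed} for each row, all with the same $\lambda\le2^{-k}$, and apply $\sum_z\ket z\bra{Gz}$. By \eqref{eq:compose}, the body is generated by the vectors
\[
 z\mapsto(-1)^{b\cdot Gz}\lambda^{|Gz+a|},
\]
where $a,b$ are arbitrary bit strings. If $a$ is outside the image of $G$, such a vector has $\ell_1$ norm at most $2^k\lambda\le1$. The remaining vectors are, up to sign, exactly the Pauli translates of the vector $w$ with
\[
 w(0)=1,\qquad w(z)=\gamma\rho^{e(z)}\quad(z\ne0),\qquad\text{where }\rho=\lambda^{2^{k-2}},\ \gamma=\rho^T.
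\]
By \eqref{eq:absorb}, the body is $[w]$.

\emph{Introducing signs.}
Apply the map $M\ket{x,t,u}=(-1)^{t\cdot x}\ket x$, and put $D=2^{r+m}$. Since $\sum_t(-1)^{t\cdot x}=0$ for $x\ne0$,
\[
 Mw=c\ket0+\gamma(\rho-\rho^2)h,\qquad c=1+(D-1)\gamma.
\]
A direct calculation gives $MX^{(a,a',a'')}=\pm X^aZ^{a'}MZ^{(0,a,0)}$. So for every Pauli $P$ we have $MP\propto P'MZ'$ up to a phase, where $P'$ is a Pauli and $Z'$ is a product of $Z$ operators on $(t,u)$. Every $P'$ occurs with $Z'=I$.

If $Z'\ne I$, the entry of $MZ'w$ at $0$ is $1-\gamma=c-D\gamma$. Its other entries have total absolute value at most $2^rD\gamma\rho\le D\gamma$. Thus $\|MZ'w\|_1\le c$, and $MZ'w\in[Mw]$ by \eqref{eq:absorb}. The new body is therefore $[Mw]$. Dividing by $c$ gives the lemma with $\epsilon=\gamma(\rho-\rho^2)/c\le\lambda$.
\end{proof}

\subsection{Arbitrary fixed vectors}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
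Write
\[
 2^q\ket\tau\bra\tau=\|\tau\|^2I+\sum_{(a,b)\ne0}h(a,b)X^aZ^b,
\]
where the $h(a,b)$ are integers. Apply Lemma~\ref{lem:perturb} to $h$ with $\epsilon<\|\tau\|^{-2}$. The map $\ket{a,b}\mapsto X^aZ^b$, with matrices read as vectors on $2q$ qubits, is a multiple of a Clifford unitary. Applying it and rescaling gives a fixed gadget whose body is generated by the matrices $PAP'$, where $P,P'$ are Paulis,
\[
 A=(1-\theta)I+\theta\,\frac{\ket\tau\bra\tau}{\|\tau\|^2},
\]
and $0<\theta<1$ is rational.

Choose $x_0$ maximizing $|\tau(x_0)|$, and put $v_0=\frac{\|\tau\|^2}{\tau(x_0)}\ket{x_0}$. Multiplying $v_0$ by the outputs of $R$ copies of the gadget is a stabilizer operation. It gives a gadget $\Gamma$ of size $O(R)$ whose body is generated by the vectors
\[
 P_RAP_{R-1}A\cdots AP_0v_0,\qquad P_0,\dots,P_R\text{ Paulis}.
\]

Let $\|\cdot\|_\tau$ be the norm with unit ball $[\tau]$, and let $\nu(v)=\max_P|\bra\tau P\ket v|/\|\tau\|^2$. Both are convex and Pauli invariant, and $\nu(v_0)=\nu(\tau)=1$. If $\nu(v)\le1$, then $Av=(1-\theta)v+\theta c\tau$ with $|c|\le1$. Hence
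\[
 \nu(Av)\le1\qquad\text{and}\qquad\|Av\|_\tau\le(1-\theta)\|v\|_\tau+\theta.
\]
By induction, every generator $v$ has $\|v\|_\tau\le1+(1-\theta)^R\|v_0\|_\tau$. For a suitable $R=O(\log(1/\eta))$, this gives the upper inclusion.

For the lower inclusion, $v_0-\tau$ is orthogonal to $\tau$, so $A^Rv_0=\tau+(1-\theta)^R(v_0-\tau)$. Increasing $R$ by a constant if necessary, we get $[\tau]\subseteq K(\Gamma)+\eta[\tau]$. Comparing support functions gives $(1-\eta)[\tau]\subseteq K(\Gamma)$.
\end{proof}

\section{Universality}\label{sec:univ}

Theorem~\ref{thm:fixed} supplies any fixed set of gates, but each comes with arbitrary Paulis on all of its wires. Wiring these gates together would not implement a prescribed circuit. We instead encode the computation so that every choice of Paulis gives an output in, or very near, the Pauli hull of the intended one.

Throughout this section, $\F=\F_{2^k}$, $Q=2^k$, and $\Tr:\F\to\F_2$ is the trace. We use the following form of the Chudnovsky embedding \cite{CC,Bsh}. A proof is included in Appendix~\ref{app:embed}.

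\begin{lemma}\label{lem:embed}
For every fixed $B$ there is a finite field $\K$ of characteristic two with the following property. Given $k$, one can compute in time $\mathrm{poly}(k)$ an integer $N=O(k)$ and $\F_2$-linear maps $\iota_0:\F\to\K^N$ and $\pi_0:\K^N\to\F$ such that
\[
 \pi_0\bigl(\iota_0(x_1)\cdots\iota_0(x_j)\bigr)=x_1\cdots x_j\qquad\text{for all }1\le j\le B\text{ and }x_1,\dots,x_j\in\F.
\]
Products in $\K^N$ are taken coordinatewise.
\end{lemma}

\subsection{Polynomial phases over a large field}

\begin{lemma}\label{lem:phase}
Fix positive integers $m,t,d$. Let $\sigma_1,\dots,\sigma_t$ be automorphisms of $\F$, let $f$ be a polynomial over $\F$ of degree at most $d$ in $tm$ variables, and define
\[
 \Phi(z):=\Tr f\bigl((\sigma_iz_j)_{i\le t,\,j\le m}\bigr),\qquad z\in\F^m.
\]
In time $\mathrm{poly}(k)$, one can compute a stabilizer map $M$ and $N=O(k)$ nonzero vectors $\tau_1,\dots,\tau_N$, each on $O(1)$ qubits and with entries in $\{0,\pm1\}$, such that
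\[
 M[\tau_1\otimes\dots\otimes\tau_N]=[(-1)^\Phi].
\]
\end{lemma}

The idea is to encode $z$ as a codeword and to check that its product with a random codeword lies in a larger code. A shift of the codeword that passes this check often enough must be a ratio of two codewords. Such a ratio then acts as an ordinary shift of $z$.

\begin{proof}
Put $e=t^2d+1$ and $B=d(e+1)+1$, and take $\iota_0,\pi_0$ from Lemma~\ref{lem:embed}.

\emph{The codes.}
Let $\mathcal R$ be the ring $(\K^N)^t$, and write $w^{(i)}$ for the $i$th block of $w\in\mathcal R$. Define $\iota(x)=(\iota_0(\sigma_ix))_{i\le t}$. Let $C_j$ be the $\F_2$-span of all products of between $1$ and $j$ elements of $\iota(\F)$. For $w\in C_B$, the element
\[
 \pi(w):=\sigma_i^{-1}\pi_0(w^{(i)})
\]
does not depend on $i$, because this linear map sends $\iota(x_1)\cdots\iota(x_j)$ to $x_1\cdots x_j$ for every $i$. In particular, $|C_1|=Q$. We apply $\pi$ to tuples entrywise.

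Let $\tilde f$ be the polynomial over $\K^N$ obtained by applying $\iota_0$ to the coefficients of $f$. For $\mathbf z\in\mathcal R^m$, put
\[
 \tilde\Phi(\mathbf z):=\Tr\pi_0\tilde f\bigl((\mathbf z_j^{(i)})_{i,j}\bigr).
\]
Then $\tilde\Phi(\mathbf z)=\Phi(\pi\mathbf z)$ for $\mathbf z\in C_e^m$. Since $\Tr\pi_0$ is linear, $\tilde\Phi$ is a sum of $N$ terms, each depending on only one of the $N$ positions.

\emph{The construction.}
On registers $\mathbf z,\mathbf r\in\mathcal R^m$ and $\mathbf b\in\mathcal R^{m\times m}$, define
\[
 \tau(\mathbf z,\mathbf r,\mathbf b):=(-1)^{\tilde\Phi(\mathbf z)}\;\mathbf 1\{\mathbf b_{jl}=\mathbf z_j\mathbf r_l\text{ for all }j,l\}.
\]
This vector factors over the positions as $\tau_1\otimes\dots\otimes\tau_N$, with factors of the required form. Let $M$ send $\ket{\mathbf z,\mathbf r,\mathbf b}$ to $|C_e|^{-m}\ket{\pi\mathbf z}$ if
\[
 \mathbf z\in C_e^m,\qquad\mathbf r\in C_1^m,\qquad\mathbf b\in C_{e+1}^{m\times m},
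\]
and to zero otherwise. Then $M\tau=(-1)^\Phi$. For each Pauli $P'$ on the output there is a Pauli $P$ on the $\mathbf z$ register with $P'M=MP$. Hence $M[\tau]\supseteq[(-1)^\Phi]$.

For the reverse inclusion, consider an arbitrary Pauli translate
\[
 (\mathbf z,\mathbf r,\mathbf b)\mapsto(-1)^{\ell(\mathbf z,\mathbf r,\mathbf b)}\,\tau(\mathbf z+\alpha,\mathbf r+\beta,\mathbf b+\gamma),
\]
where $\ell$ is $\F_2$-linear. Its image under $M$ is
\begin{equation}\label{eq:image}
 v=Q^m\E_{\mathbf z\in C_e^m}\Bigl[h(\mathbf z)\,(-1)^{\tilde\Phi(\mathbf z+\alpha)}\ket{\pi\mathbf z}\Bigr].
\end{equation}
Here, writing $\mathbf b_{jl}=(\mathbf z_j+\alpha_j)(\mathbf r_l+\beta_l)+\gamma_{jl}$,
\[
 h(\mathbf z):=\E_{\mathbf r\in C_1^m}\Bigl[\mathbf 1\{\mathbf b\in C_{e+1}^{m\times m}\}\,(-1)^{\ell(\mathbf z,\mathbf r,\mathbf b)}\Bigr].
\]
We show that $v\in[(-1)^\Phi]$. Call $r\in\F\setminus\{0\}$ a \emph{denominator} if $\alpha_j\iota(r)\in C_{e+1}$ for all $j$.

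\emph{Case 1: there is no denominator.}
Fix $\mathbf z\in C_e^m$, and suppose that two different values of $\mathbf r$ satisfy the indicator in $h(\mathbf z)$. They differ in some entry by $\iota(r)$ with $r\ne0$, and $(\mathbf z_j+\alpha_j)\iota(r)\in C_{e+1}$ for all $j$. Since $\mathbf z_j\iota(r)\in C_{e+1}$, this makes $r$ a denominator. So at most one $\mathbf r$ contributes, and $|h(\mathbf z)|\le Q^{-m}$. Hence $\|v\|_1\le1$, and \eqref{eq:absorb} applies.

\emph{Case 2: there is a denominator $r$.}
For fixed $\mathbf r$, the array $\mathbf b$ is an affine function of $\mathbf z$. The expression averaged in $h$ is then either zero or a signed character times the indicator of an affine subspace. Such a function is an average of signed characters. By convexity, it suffices to treat \eqref{eq:image} with $h$ a character of $C_e^m$.

Define
\[
 \mathbf c_j:=\alpha_j\iota(r)\in C_{e+1},\qquad a_j:=\pi(\mathbf c_j)/r,\qquad\rho:=\prod_{i,i'\le t}\iota(\sigma_i^{-1}\sigma_{i'}r)^d.
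\]
Let $W=\{(\rho\,\iota(x_j))_{j\le m}:x\in\F^m\}$. This is a subspace of $C_e^m$. Since $\pi(\rho)\ne0$, the map $\pi$ is a linear bijection from $W$ to $\F^m$. We claim that for $\mathbf z\in C_e^m$ and $\Delta\in W$,
\begin{equation}\label{eq:shift}
 \tilde\Phi(\mathbf z+\Delta+\alpha)-\tilde\Phi(\mathbf z+\alpha)=\Phi(\pi\mathbf z+\pi\Delta+a)-\Phi(\pi\mathbf z+a).
\end{equation}

To see this, expand $\tilde f(\mathbf z+\Delta+\alpha)-\tilde f(\mathbf z+\alpha)$. Each term is a coefficient times at most $d$ blocks taken from $\mathbf z$, $\Delta$ and $\alpha$, and at least one block comes from $\Delta$. By the definition of $\rho$, that block is a product of elements of $\iota_0(\F)$ that includes $d$ copies of $\iota_0(\sigma_{i}r)$ for every $i$. Merge each factor $\alpha_j^{(i)}$ with one of these copies, using
\[
 \alpha_j^{(i)}\iota_0(\sigma_ir)=\mathbf c_j^{(i)}.
\]
The term is now a sum of products of at most $B$ elements of $\iota_0(\F)$, so $\pi_0$ can be applied factor by factor. It sends $\mathbf c_j^{(i)}$ to $\sigma_i(a_j)\sigma_i(r)$. The result is the corresponding term in the expansion of $f$, with $\pi\mathbf z,\pi\Delta,a$ in place of $\mathbf z,\Delta,\alpha$. Summing and taking traces proves \eqref{eq:shift}.

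Since $|W|=Q^m$, the vector \eqref{eq:image} is an average, over the cosets $\mathbf z+W$, of the vectors
\[
 \sum_{\Delta\in W}h(\mathbf z+\Delta)(-1)^{\tilde\Phi(\mathbf z+\Delta+\alpha)}\ket{\pi\mathbf z+\pi\Delta}.
\]
By \eqref{eq:shift}, each of these equals $\pm\sum_{y\in\F^m}(-1)^{\ell'(y)+\Phi(y+a)}\ket y$ for a linear form $\ell'$. This is a Pauli translate of $(-1)^\Phi$ up to sign, so $v\in[(-1)^\Phi]$.
\end{proof}

\subsection{Succinct vectors}

Lemma~\ref{lem:phase} allows only a constant number of variables. We now show that this is enough for an arbitrary circuit, because the circuit can be stored in the coefficients.

\begin{lemma}\label{lem:succinct}
Given a succinct vector $\chi$, possibly zero, and an integer $k_0$ in unary, one can compute in polynomial time an integer $k\ge k_0$, a stabilizer map $M$, and $N=O(k)$ vectors $\tau_1,\dots,\tau_N$ from a fixed finite set of nonzero integer vectors, such that the sets
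\[
 M[\tau_1\otimes\dots\otimes\tau_N]\qquad\text{and}\qquad\aconv\bigl([\chi]\cup[\bar\chi]\bigr)
\]
are at Hausdorff distance at most $2^{-k}$ in the $\ell_1$ norm. The constant in $N=O(k)$ is absolute.
\end{lemma}

\begin{proof}
Suppose first that $\chi$ is real, on $q$ qubits.

\emph{From the circuit to a multi-affine form.}
We may assume that the circuit uses NAND gates and has two output wires, a flag saying that $C(x,y)\ne0$ and a sign bit. Introduce four blocks of binary variables $y,u,v,w$. Their lengths $a_0,a_1,a_2,a_3$ are distinct primes, linear in the circuit size and large enough for what follows. Consider these equations:
\begin{itemize}
\item $u_j=v_j$ for every wire $j$;
\item $u_j=1+u_{j'}v_{j''}$ for every gate with inputs $j',j''$ and output $j$;
\item $u_j=y_j$ for the $q$ wires that carry the input $y$, and $y_j=0$ for $j>q$;
\item $u_{\rm flag}=1$.
\end{itemize}
Write them as $E_j=0$, and put $G=u_{\rm sign}+\sum_jw_jE_j$. Then $G$ is affine in each of the four blocks separately. Summing over $w$ enforces the equations, so
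\[
 \sum_{y,u,v,w}(-1)^{G(y,u,v,w)}\ket y=2^{c}\,\chi\otimes\ket{0\cdots0}
\]
for a known integer $c\ge0$.

\emph{From the form to a large field.}
Let $k$ be the least positive multiple of $a_0a_1a_2a_3$ that is at least $k_0$. Identify block $i$ with the subfield of $\F$ of degree $a_i$, and call its value $z_i$. The degrees are pairwise coprime. So for each $I\subseteq\{0,1,2,3\}$, the products of basis elements of the subfields indexed by $I$ are linearly independent over $\F_2$. Every multilinear form in these blocks is therefore $\Tr(c_I\prod_{i\in I}z_i)$ for some $c_I\in\F$, which can be found by linear algebra. Choose the $c_I$ to represent the multilinear parts of $G$, and define on $\F^8$
\[
 \Phi_0(z_0,\dots,z_7):=\Tr\Bigl(\sum_Ic_I\prod_{i\in I}z_i+\sum_{i=0}^3z_{i+4}\bigl(z_i^{2^{a_i}}+z_i\bigr)\Bigr).
\]
Averaging over $z_{i+4}$ confines $z_i$ to its subfield. Hence
\begin{equation}\label{eq:avg}
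 \E_{z_1,\dots,z_7\in\F}(-1)^{\Phi_0(z_0,\dots,z_7)}=\kappa_0\,\chi'(z_0),\qquad\kappa_0=2^cQ^{-3}.
\end{equation}
Here $\chi'$ equals $\chi$ on a $q$-dimensional subspace $Y\subseteq\F$ and vanishes elsewhere.

\emph{Hiding the summation variables.}
A Pauli $Z$ on $z_1,\dots,z_7$ would change the average in \eqref{eq:avg}. To prevent this, substitute $z_j=s_j\cdot t_j$ for $j=1,\dots,7$, where $s_j,t_j\in\F^{12}$. The resulting function $\Phi(z_0,s,t)$ has the form required by Lemma~\ref{lem:phase}, with $169$ variables, five automorphisms and degree at most seven. That lemma gives the body $[(-1)^\Phi]$ exactly.

Let $\ell(s,t)$ be a linear form. We claim that for every $z_0$,
\begin{equation}\label{eq:hide}
 \Bigl|\E_{s,t}(-1)^{\Phi(z_0,s,t)+\ell(s,t)}-\kappa_0\chi'(z_0)\mathbf 1\{\ell=0\}\Bigr|\le Q^{-5}.
\end{equation}
Expand $(-1)^{\Phi_0}$ in the characters $(-1)^{\Tr\sum_j\xi_jz_j}$ of $(z_1,\dots,z_7)$. The coefficients have absolute value at most $1$. By \eqref{eq:avg}, the character $\xi=0$ gives the main term. If $\xi_j\ne0$, then averaging over $t_j$ gives zero for all but one value of $s_j$. So each of the other $Q^7-1$ characters contributes at most $Q^{-12}$, which proves \eqref{eq:hide}.

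Now apply the stabilizer map that averages over $(s,t)$, restricts $z_0$ to $Y$, and divides by $\kappa_0$. Consider the image of a Pauli translate of $(-1)^\Phi$. A shift of $(s,t)$ is absorbed by a change of variables. By \eqref{eq:hide}, the image is within $\ell_1$ distance $Q\cdot\kappa_0^{-1}Q^{-5}\le Q^{-1}$ of either zero or the restriction to $Y$ of a Pauli translate of $\pm\chi'$. Such a restriction is zero or a Pauli translate of $\pm\chi$, and every translate of $\chi$ occurs. This proves the lemma for real $\chi$.

\emph{Complex vectors.}
Apply the real case to $\mathrm{Re}\,\chi\otimes\ket0+\mathrm{Im}\,\chi\otimes\ket1$, and then apply $\bra0+i\bra1$ to the last qubit. This map does not increase the $\ell_1$ norm. Up to phases, it sends the Pauli translates of the real vector exactly onto those of $\chi$ and $\bar\chi$.
\end{proof}

\subsection{Proof of the universality theorem}

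Take the data from Lemma~\ref{lem:succinct}, and put $K_0=M[\tau_1\otimes\dots\otimes\tau_N]$. Let $\Gamma_j$ be the gadget for $\tau_j$ from Theorem~\ref{thm:fixed}, with accuracy $\eta$. Only finitely many different $\tau_j$ can occur, so the gadget
\[
 \Gamma:=M(\Gamma_1\otimes\dots\otimes\Gamma_N)
\]
has size $s=O(k\log(1/\eta))$ with an absolute constant. By \eqref{eq:compose},
\begin{equation}\label{eq:sandwich}
 (1-\eta)^NK_0\subseteq K(\Gamma)\subseteq(1+\eta)^NK_0.
\end{equation}
The largest injective norm in $\aconv([\chi]\cup[\bar\chi])$ is $\inj\chi$. So \eqref{eq:body} gives, for every partition of the output qubits,
\begin{equation}\label{eq:main}
 (1-\eta)^N\bigl(\inj\chi-2^{-k}\bigr)\le\inj\Gamma\le(1+\eta)^N\bigl(\inj\chi+2^{-k}\bigr).
\end{equation}
When $\Gamma\ne0$, we let $\kappa$ be its squared Frobenius norm and let $\psi$ be the stabilizer state $\Gamma/\sqrt\kappa$.

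\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Put $\delta=2^{-p-4}$, $k_0=p+4$ and $\eta=\delta/N$. The entries of $\chi$ are Gaussian integers, not all zero, so $\inj\chi\ge1$. Then \eqref{eq:main} gives
\[
 (1-\delta)^2\le\inj\Gamma/\inj\chi\le(1-\delta)^{-2}.
\]
Thus $\Gamma\ne0$, and $|E_g(\psi)-E_g(\chi)-\log_2\kappa|\le8\delta\le2^{-p}$.

If $\phi$ is the output factor of a nearest product state, then $|\langle\phi|v\rangle|=\inj\Gamma$ for some $v\in K(\Gamma)$. By \eqref{eq:sandwich} and Lemma~\ref{lem:succinct}, the overlap of $\phi$ with some Pauli translate of $\chi$ or $\bar\chi$ is at least $(1-\delta)\inj\Gamma-\delta\ge(1-4\delta)\inj\chi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Choose a single-qubit vector $\chi$ with Gaussian integer entries whose Bloch vector lies outside the closure of $S$. Apply the second part of Theorem~\ref{thm:univ} with $p$ large. The first factor of any nearest product state then lies outside $S$.
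\end{proof}

\section{Complexity Results}

We prove the upper bounds in Section~\ref{sec:upper}, hardness of approximation in Section~\ref{sec:approx}, and hardness at exponential precision in Section~\ref{sec:exact}.

\subsection{Upper bounds}\label{sec:upper}

Up to a global phase and a known power of $\sqrt2$, the amplitudes of an $n$-qubit stabilizer state lie in $\{0,\pm1,\pm i\}$ and can be computed in polynomial time \cite{DD}. Call a vector \emph{discrete} if it has norm at most $1$ and the real and imaginary parts of its entries have $j$ binary digits. Restricting the parties to discrete vectors does not increase the optimum. By rounding toward zero, it lowers the optimum by at most $O(n2^{n-j})$. We take $j$ polynomially large, so that this loss is below the required precision.

For $\NPS(r)$ with any $r$, guess discrete vectors for all parties and compute the overlap in exponential time. This places the problem in $\cc{NEXP}$.

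For $r\le1$, guess a product $\phi$ of discrete vectors for the single-qubit parties. The optimum over the remaining party, if there is one, is $\|(\bra\phi\otimes I)\psi\|^2$. This is a $\cc{GapP}$ function up to a known factor, so one $\cc{PP}$ query decides whether it exceeds $b$. Hence the problem is in $\cc{NP^{PP}}$.

For $r=2$, enumerate the products $\phi$ instead. Each leaves a matrix $A$ of exponential size whose entries can be computed in polynomial space. We must decide whether $bI-A^\dagger A$ is positive semidefinite, which is determined by the signs of the coefficients of its characteristic polynomial. These can be computed in space polylogarithmic in the size of the matrix \cite{Berk,Bor}. Hence the problem is in $\cc{PSPACE}$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Since $\inj\psi^2\ge2^{-n}$, it suffices to maximize over the set $\mathcal N$ of products of discrete single-qubit vectors with $O(n+\log(1/\delta))$ digits. For $h$ in unary, $\sum_{\phi\in\mathcal N}|\langle\phi|\psi\rangle|^{2h}$ is a $\cc{GapP}$ function up to a known factor. Its $h$th root is within a factor $|\mathcal N|^{1/h}$ of $\max_{\phi\in\mathcal N}|\langle\phi|\psi\rangle|^2$. Take $h=\mathrm{poly}(n,1/\delta)$.
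\end{proof}

\subsection{Hardness of approximation}\label{sec:approx}

In both proofs $\chi$ is a succinct vector on zero qubits, so $\inj\chi=|\chi|$ and all parties of $\psi$ are single qubits.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Suppose we can estimate $E_g$ to additive error $n^{1-\epsilon}$ on the two-dimensional states in the statement. Given a positive succinct integer $\chi$, apply Theorem~\ref{thm:univ} with $p=4$ and then Lemma~\ref{lem:2d} from Appendix~\ref{app:2d}. This gives such a state $\psi'$, on $n'$ qubits.

Placing $h$ copies of $\psi'$ side by side, on disjoint parties, multiplies $E_g$ by $h$. One query therefore estimates $E_g(\psi')$ to error $(hn')^{1-\epsilon}/h$, which is at most $1/16$ for a polynomial $h$. From this we can compute a rational $\hat\chi$ with $\chi/2\le\hat\chi\le\chi$.

Now let $g\le2^l$ be the number of satisfying assignments of a formula with $l$ variables. Maintain an integer $t\le g$, initially $0$. Apply the procedure to the succinct integer $\chi=2(g-t)+1$, and add $\lceil(\hat\chi-1)/2\rceil$ to $t$. This keeps $t\le g$ and at least halves $g-t$. After $l+1$ rounds, $t=g$.
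\end{proof}

The next proof uses the fact that, for constant $\eta$, the size of the gadget is linear in $k$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(c)]
We decide whether a succinct integer $\chi$ is zero. Apply Lemma~\ref{lem:succinct} with $k_0=8$. Since $N=O(k)$, there is an absolute constant $\eta>0$ with $(1-\eta)^N\ge2^{-k/4}$ and $(1+\eta)^N\le2^{k/4}$. With this $\eta$, the gadget $\Gamma$ has $n=O(k)$ qubits. By \eqref{eq:main},
\[
 \chi\ne0\ \Longrightarrow\ \inj\Gamma\ge2^{-k/4-1},\qquad\qquad\chi=0\ \Longrightarrow\ \inj\Gamma\le2^{-3k/4}.
\]
If $\Gamma=0$, we conclude that $\chi=0$. Otherwise, $E_g(\psi)-\log_2\kappa$ is at most $k/2+2$ in the first case and at least $3k/2$ in the second. The gap is at least $3k/4$, which exceeds $3cn$ for a small absolute constant $c$. An estimate with error $cn$ therefore distinguishes the cases. Since $E_g(\psi)\le n$, so does an estimate within a factor $1+c$.
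\end{proof}

\subsection{Hardness at exponential precision}\label{sec:exact}

Theorem~\ref{thm:univ} adds no large parties and preserves relative gaps of size $2^{-\mathrm{poly}}$. To finish the proof of Theorem~\ref{thm:exact}, it therefore suffices to encode a complete problem in the injective norm of a nonzero succinct vector, with such a gap.

\subsubsection{$\NPS(0)$ and $\NPS(1)$}

Given a formula $\varphi(x,y)$ with $x\in\F_2^l$, let $g(y)$ be the number of $x$ that satisfy it. Deciding whether $\max_yg(y)>2^{l-1}$ is $\cc{NP^{PP}}$-complete \cite{LGM}. Let
\[
 \chi=\sum_y(g(y)+1)\ket y\ket y,
\]
with one qubit per party. By Cauchy--Schwarz, $\inj\chi\le1+\max_yg(y)$, and a basis state attains this value.

\subsubsection{$\NPS(2)$}

Consider a deterministic polynomial-space machine on a given input, with start configuration $s$ and a unique accepting halting configuration $t\ne s$. Encode configurations as $q$-bit strings and put $D=2^q$. Join each configuration to its successor by an undirected edge. Each configuration has at most one successor and $t$ has none. So the machine accepts exactly when $s$ and $t$ lie in the same component.

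Let $L$ be the Laplacian of this graph, and define
\[
 H=\ket s\bra s-2\ket t\bra t-2DL,\qquad\chi=(4D^2+2)I+H.
\]
The matrix $\chi$ is succinct and positive semidefinite. Read as a vector with two parties, it has $\inj\chi=4D^2+2+\lambda_{\max}(H)$.

If $s$ and $t$ lie in different components, the uniform vector on the component of $s$ shows that $\lambda_{\max}(H)\ge1/D$. Otherwise, Cauchy--Schwarz along a path from $s$ to $t$ gives, for every $v$,
\[
 |v_s|^2\le2|v_t|^2+2|v_s-v_t|^2\le2|v_t|^2+2D\bra vL\ket v,
\]
so $\lambda_{\max}(H)\le0$. As $\cc{PSPACE}$ is closed under complement, $\NPS(2)$ is $\cc{PSPACE}$-hard.

\subsubsection{$\NPS(3)$}

We use a succinct version of the standard reduction from clique number to tensor norms (see \cite{HL}). Let a circuit describe a graph on $2^q$ vertices with at least one edge. Comparing its clique number $\omega$ with a threshold written in binary is $\cc{NEXP}$-hard, by the usual reduction from succinct 3SAT \cite{PY}. Define a succinct vector with three parties by
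\[
 \chi=\sum_{(u,v)}\bigl(\ket u\ket v+\ket v\ket u\bigr)\otimes\ket{u,v},
\]
where the sum is over ordered pairs of adjacent vertices.

Fixing the third factor of a product state leaves a complex symmetric matrix. By the Takagi factorization, the first two factors may then be taken equal, say to $\phi$. Optimizing the third factor gives
\[
 \inj\chi^2=4\max_{\|\phi\|=1}\sum_{(u,v)}|\phi_u|^2|\phi_v|^2=4\Bigl(1-\frac1\omega\Bigr),
\]
where the last equality is the Motzkin--Straus theorem \cite{MS}. Different values of $\omega$ give values that differ by at least $2^{-2q}$. This completes the proof of Theorem~\ref{thm:exact}. \qed

\section*{Statement on AI Use}
The proofs and the text of this paper were produced by an AI system. They have not been refereed or checked by a proof assistant.

\appendix

\section{Multiplicative Embeddings}\label{app:embed}

Lemma~\ref{lem:embed} is a variant of known constructions \cite{CC,Bsh}. We derive it from two published facts. First, for every prime power $\ell$ and every $i\ge1$, there is a function field over $\F_{\ell^2}$ of genus $g\le\ell^i$ with at least $(\ell-1)\ell^i$ rational places \cite{GS}. Second, a function field of genus $g$ over a finite field has a place of every degree at least $4g+3$ \cite[Corollary 5.2.10]{St}.

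\begin{proof}[Proof of Lemma~\ref{lem:embed}]
\emph{Existence.}
Let $\ell\ge8B+2$ be a power of two, and put $\K=\F_{\ell^2}$. Choose $i\ge1$ with $k\le\ell^i\le\ell k$, and take the corresponding function field. Choose a place $\mathfrak q$ whose degree $r$ is a multiple of $k$ with $4g+3\le r<4g+3+k$. Its residue field contains $\F$.

Fix a rational place $P_\infty$ and let $D=(r+2g)P_\infty$, so that $\deg D\le8\ell^i$. By Riemann--Roch, the space $\mathcal L(D)$ maps onto the residue field of $\mathfrak q$. There are $N=B\deg D+1=O(k)$ further rational places, and evaluation at them is injective on $\mathcal L(BD)$.

Define $\iota_0$ by lifting $\F$ linearly to $\mathcal L(D)$ and evaluating at these $N$ places. On evaluation vectors of functions in $\mathcal L(BD)$, define $\pi_0$ by recovering the function, reducing it at $\mathfrak q$, and applying an $\F_2$-linear projection onto $\F$. Extend $\pi_0$ linearly to $\K^N$. A product of at most $B$ lifts lies in $\mathcal L(BD)$, so the required identity holds.

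\emph{Polynomial time.}
We may assume that $k$ is large. Represent $\F$ by binary polynomials of degree less than $k$, modulo an irreducible polynomial, which can be found deterministically \cite{Shoup}. Put $k'=\lceil\log_2(4Bk)\rceil$, and reduce the representatives modulo $\lceil Bk/k'\rceil$ distinct irreducible polynomials of degree $k'$. A product of at most $B$ representatives has degree less than $Bk$, so the Chinese remainder theorem recovers it linearly from its residues.

This reduces the problem to $O(k/k')$ fields of degree $k'$. Repeating the reduction once leaves $O(k/k'')$ fields of degree $k''=O(\log\log k)$. For each of them, maps of length $O(k'')$ exist by the first part. They can be found by exhaustive search in time $2^{O(k''^2)}=k^{o(1)}$. The composed maps have length $O(k)$.
\end{proof}

\section{Two-Dimensional States}\label{app:2d}

\begin{lemma}\label{lem:2d}
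Given a stabilizer state $\psi$, one can compute in polynomial time an integer $c$ and a state $\psi'$ with $E_g(\psi')=E_g(\psi)+c$, where all parties are single qubits. The state $\psi'$ is prepared by a geometrically local Clifford circuit of constant depth on a square grid with two qubits per site.
\end{lemma}

\begin{proof}
By \cite{RBB}, we can efficiently find a cluster state on a grid of polynomial size, and Pauli measurement bases for some of its qubits, such that every possible outcome leaves the other qubits in the state $\psi$ up to a Pauli. The possible outcomes all have the same probability $2^{-c}$, which is efficiently computable. Form $\psi'$ by copying each qubit that would be measured, in its measurement basis $\{e_0,e_1\}$, onto the second qubit at its site. Unused qubits stay in $\ket0$ and do not affect $E_g$.

Contracting a copied pair with two unit vectors applies a functional $\alpha_0\bra{e_0}+\alpha_1\bra{e_1}$ to the original qubit. Here $|\alpha_0|+|\alpha_1|\le1$ by Cauchy--Schwarz, and both $\bra{e_0}$ and $\bra{e_1}$ occur. Contracting all pairs therefore leaves a vector in $2^{-c/2}[\psi]$, and some Pauli translate of $2^{-c/2}\psi$ is attained up to phase. Hence $\inj{\psi'}=2^{-c/2}\inj\psi$.
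\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328, 2004.

\bibitem{Bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.

\bibitem{Berk} S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.} 18, 147--150, 1984.

\bibitem{Bor} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.} 6, 733--744, 1977.

\bibitem{BK} S. Bravyi and A. Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. \emph{Phys. Rev. A} 71, 022316, 2005.

\bibitem{Bsh} N. H. Bshouty. Testers and their applications. In \emph{Proc. ITCS}, 2014.

\bibitem{Chen} X.-Y. Chen. Entanglement of graph states up to 8 qubits. arXiv:0909.1603, 2009.

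\bibitem{CC} D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. \emph{J. Complexity} 4, 285--316, 1988.

\bibitem{DZ} S. Dartois and G. Z\'emor. The injective norm of CSS quantum error-correcting codes. arXiv:2510.23736, 2025.

\bibitem{DDV} F. Dav\`i, S. Dziembowski and D. Venturi. Leakage-resilient storage. In \emph{Proc. SCN}, 2010.

\bibitem{Dawson} C. M. Dawson, H. L. Haselgrove, A. P. Hines, D. Mortimer, M. A. Nielsen and T. J. Osborne. Quantum computing and polynomial equations over the finite field $\mathbb Z_2$. \emph{Quantum Inf. Comput.} 5, 102--112, 2005.

\bibitem{DD} J. Dehaene and B. De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). \emph{Phys. Rev. A} 68, 042318, 2003.

\bibitem{FL} B. Fefferman and C. Y.-Y. Lin. Quantum Merlin Arthur with exponentially small gap. arXiv:1601.01975, 2016.

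\bibitem{FFK} S. Fenner, L. Fortnow and S. Kurtz. Gap-definable counting classes. \emph{J. Comput. System Sci.} 48, 116--148, 1994.

\bibitem{GS} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61, 248--273, 1996.

\bibitem{GIPST} D. Genkin, Y. Ishai, M. Prabhakaran, A. Sahai and E. Tromer. Circuits resilient to additive attacks with applications to secure computation. In \emph{Proc. STOC}, 2014.

\bibitem{GG} L. Golowich and V. Guruswami. Asymptotically good quantum codes with transversal non-Clifford gates. arXiv:2408.09254, 2024.

\bibitem{GPS} D. Grier, H. Pashayan and L. Schaeffer. Complexity and applications of nearest stabilizer product state problems. arXiv:2610.02037, 2026.

\bibitem{HM} M. Hajdu\v{s}ek and M. Murao. Direct evaluation of pure graph state entanglement. \emph{New J. Phys.} 15, 013039, 2013.

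\bibitem{HaMo} A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60(1), 2013.

\bibitem{HMMOV} M. Hayashi, D. Markham, M. Murao, M. Owari and S. Virmani. Entanglement of multiparty-stabilizer, symmetric, and antisymmetric states. \emph{Phys. Rev. A} 77, 012104, 2008.

\bibitem{HEB} M. Hein, J. Eisert and H. J. Briegel. Multiparty entanglement in graph states. \emph{Phys. Rev. A} 69, 062311, 2004.

\bibitem{HL} C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM} 60(6), 2013.

\bibitem{LGM} M. L. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. \emph{J. Artificial Intelligence Res.} 9, 1--36, 1998.

\bibitem{MMV} D. Markham, A. Miyake and S. Virmani. Entanglement and local information access for graph states. \emph{New J. Phys.} 9, 194, 2007.

\bibitem{MN} T. Morimae and H. Nishimura. Merlinization of complexity classes above BQP. \emph{Quantum Inf. Comput.} 17, 959--972, 2017.

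\bibitem{MS} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540, 1965.

\bibitem{Ng} Q. T. Nguyen. Good binary quantum codes with transversal CCZ gate. arXiv:2408.10140, 2024.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. \emph{Inform. and Control} 71, 181--185, 1986.

\bibitem{Per} A. Pereszl\'enyi. Multi-prover quantum Merlin--Arthur proof systems with small gap. arXiv:1205.2761, 2012.

\bibitem{RBB} R. Raussendorf, D. E. Browne and H. J. Briegel. Measurement-based quantum computation on cluster states. \emph{Phys. Rev. A} 68, 022312, 2003.

\bibitem{Shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 435--447, 1990.

\bibitem{St} H. Stichtenoth. \emph{Algebraic Function Fields and Codes}, second edition. Springer, 2009.

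\bibitem{TO} S. Toda and M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.} 21, 316--328, 1992.

\bibitem{WG} T.-C. Wei and P. M. Goldbart. Geometric measure of entanglement and applications to bipartite and multipartite quantum states. \emph{Phys. Rev. A} 68, 042307, 2003.

\bibitem{BW} L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. U.S. Patent 4,633,470, 1986.

\bibitem{WHY} A. Wills, M.-H. Hsieh and H. Yamasaki. Constant-overhead magic state distillation. arXiv:2408.07764, 2024.

\end{thebibliography}

\end{document}
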